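# Integrated Mean Squared Error of a Smoothing Spline on a Flat Snowflake

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks whether the shape of the region on which a smooth function is observed can change the rate of convergence of a thin plate smoothing spline. It can. If the boundary is sufficiently flat at all small scales but stays uniformly away from being a plane, then the error for the simplest polynomials that the spline does not reproduce is larger, by a power of the sample size, than it is on a ball. For von Koch snowflakes of small angle we find this power to leading order in the angle.

Let $\Omega$ be a bounded open set in $\mathbb R^d$, $d\ge2$, with boundary $\Gamma$. The data are

$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i\in\Omega,\quad i=1,\dots,n, \tag{1}$$

where the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. For an integer $m>d/2$, the smoothing spline $f$ minimizes

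$$\frac1n\sum_{i=1}^n[f(t_i)-Y_i]^2+\lambda|f|_m^2,\qquad |f|_m^2=\int_{\mathbb R^d}|\nabla^mf|^2. \tag{2}$$

Here $\nabla^mf$ is the array of all $d^m$ derivatives of order $m$. The usual thin plate spline [9] has $m=d=2$. We study the integrated mean squared error (IMSE) and its least value

$$R_n=\inf_{\lambda>0}E\int_\Omega(f-g)^2. \tag{3}$$

The letters $c,C$ denote positive constants, $\asymp$ means that a ratio lies between two such constants, and $D(x,r)$ is an open ball. Three assumptions are made throughout.

(i) The function $g$ is fixed and belongs to $C^{2m}(\mathbb R^d)$.

(ii) The points $t_i$ are at least $cn^{-1/d}$ apart, and every point of $\Omega$ is within $Cn^{-1/d}$ of one of them.

(iii) The region is *plump*: for $x\in\overline\Omega$ and $r\le1$, the set $\Omega\cap D(x,r)$ contains a ball of radius $cr$.

Thus a slow rate cannot be blamed on a rough function, on gaps in the design, or on thin parts of the region.

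Rice and Rosenblatt [16, 17] showed that on an interval the rate is governed by the behavior of $g$ at the end points. In [16] they anticipated that the boundary might have a "more drastic" influence in several dimensions. That remark is the origin of our question.

## 2. Statement and Discussion of Results

We write the IMSE as $B^2+V$, the integrated squared bias plus the integrated variance. Let $G$ minimize $|G|_m$ among the functions that agree with $g$ on $\Omega$, and put

$$\Omega_r=\{x:\operatorname{dist}(x,\Omega)<r\},\qquad W(r)=\int_{\Omega_r}|\nabla^m(G-g)|^2. \tag{4}$$

The first theorem reduces the problem to the study of $W$.

**THEOREM 1.** *There are $C_0,\lambda_0>0$ such that, uniformly for $C_0n^{-2m/d}\le\lambda\le\lambda_0$,*

$$V\asymp\frac{\sigma^2}{n\lambda^{d/(2m)}},\qquad B^2+\lambda^2\asymp\lambda W(\lambda^{1/(2m)})+\lambda^2. \tag{5}$$

*If $g$ is a polynomial of degree exactly $m$, then $W(r)\ge cr$ for small $r$.*

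**COROLLARY.** *Let $0<\gamma\le1$. If $W(r)\ge cr^\gamma$ for small $r$, then for large $n$*

$$R_n\ge c'\,n^{-(2m+\gamma)/(2m+\gamma+d)}. \tag{6}$$

*The statement remains true when both inequalities are reversed.*

If $\Gamma$ is smooth, elliptic regularity shows that $\nabla^mG$ is bounded near $\Gamma$. Then $W(r)=O(r)$ and

$$R_n=O(n^{-(2m+1)/(2m+1+d)}). \tag{7}$$

For polynomials of degree $m$, therefore, no plump region gives a better rate than a ball.

Some functions escape the boundary effect, as do those satisfying the natural end conditions on an interval. We call $g$ *matched* if

$$|\nabla^m(G-g)(x)|=O(\operatorname{dist}(x,\Omega)^{1/2})$$

as $x$ approaches $\overline\Omega$ from outside. The matched functions form a linear space, and they have $W(r)=o(r)$. By Theorem 1, no polynomial $p$ of degree exactly $m$ is matched. So for any $g$, at most one of the functions $g+tp$, $t\in\mathbb R$, is matched.

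We call $\Omega$ *$\delta$-flat*, in the sense of Reifenberg, if for each $x\in\Gamma$ and each $r$ up to some fixed $r_0$ there is a unit vector $\nu=\nu(x,r)$ such that, within $D(x,r)$,

$$\{y:(y-x)\cdot\nu<-\delta r\}\subset\Omega\subset\{y:(y-x)\cdot\nu\le\delta r\}.$$

Following [5], we call $\Omega$ *$\beta$-wiggly* if none of these sets $\Gamma\cap D(x,r)$ lies within $\beta r$ of a hyperplane.

**THEOREM 2.** *There is $\delta_0=\delta_0(m,d)>0$, and for each $\beta>0$ there is $\kappa=\kappa(m,d,\beta)\in(0,1)$, with the following property. If $\Omega$ is $\delta_0$-flat and $\beta$-wiggly and $g$ is not matched, then for small $r$ and large $n$*

$$W(r)\ge cr^{1-\kappa},\qquad R_n\ge c\,n^{-(2m+1-\kappa)/(2m+1-\kappa+d)}. \tag{8}$$

More can be said for self-similar boundaries. Let $q\ge3$ be an integer, and put $\theta=\pi/q$ and $\ell=1/(2+2\cos\theta)$. Start from a regular $q$-gon with unit sides, oriented counterclockwise. Replace each side by four sides $\ell$ times as long, making angles $0,-\theta,\theta,0$ with it, and repeat indefinitely. We call the region inside the limit curve the *$q$-snowflake*. Its boundary has Hausdorff dimension $\dim\Gamma=\log4/\log(1/\ell)$. The choice $q=3$ is von Koch's.

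**THEOREM 3.** *Let $d=2$, and let $\Omega$ be the $q$-snowflake with $q$ at least a certain $q_0(m)$. There is $\kappa=\kappa(m,q)\in(0,1)$ such that, for every $g$ that is not matched,*

$$W(r)\asymp r^{1-\kappa},\qquad R_n\asymp n^{-(2m+1-\kappa)/(2m+3-\kappa)}. \tag{9}$$

*As $q\to\infty$ with $m$ fixed,*

$$\kappa=(\dim\Gamma-1)\,(1+O(q^{-1/6}))\sim\frac{\pi^2}{8q^2\log2}. \tag{10}$$

For a quadratic surface, the ordinary thin plate spline thus has rate $n^{-5/7}$ on a disc and the strictly slower rate $n^{-(5-\kappa)/(7-\kappa)}$ on these snowflakes.

Formula (10) might suggest that $W(r)$ simply follows the area of the boundary layer. The next result shows that in general it does not, since there are quasidiscs, which are plump, whose boundaries have dimension arbitrarily near 2 [10].

**THEOREM 4.** *There is $\gamma=\gamma(m)>0$ such that $W(r)=O(r^\gamma)$ for every connected plump region in the plane and every $g\in C^{2m}(\mathbb R^2)$.*

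The standard bound for multivariate smoothing splines is $O(n^{-2m/(2m+d)})$, due to Utreras [18]. The closest results on boundary effects that we know concern interpolation. Johnson [12, 13] proved that its $L_2$ order is at most $m+\frac12$ on a ball and that this order is attained on smooth regions. Löhndorf and Melenk [15] and Hangelbroek [11] developed the subject further. The idea of obtaining the extra half order from the regularity of $G$ comes from these papers, and (7) is its statistical counterpart. Wenzel, Santin and Haasdonk [19] showed that basic rates of kernel interpolation persist on non-Lipschitz regions. Theorems 2 and 3 show that, for smoothing, the extra half order does not.

For the Laplacian, quantities like $W$ belong to the multifractal theory of harmonic measure [4]. That theory rests on positivity and conformal mapping, which are not directly available for $\Delta^m$. We use instead the force that the plate $G$ exerts on the boundary. This is the quantity behind the Rellich identities, which are used on Lipschitz regions in [6], for example. On a flat piece of boundary the force is normal, and its density is the density of bending energy. Forces add as vectors. If the normal keeps turning, the sum of their lengths must grow at each refinement of scale, just as the length of an inscribed polygon does.

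Lemma 1 below refines a compactness argument of the kind used by Lemenant and Mougenot [14]. The comparison in Lemma 2 borrows a device from proofs of the boundary Harnack principle [8]. Theorem 4 adapts the known use of Hardy's inequality to obtain boundary decay [3, 7].

## 3. Examples

Take $m=d=2$ and $g(x)=|x|^2$ on the unit disc. Outside the disc $G(x)=1+2\log|x|$. The second radial derivative of $G$ jumps by $-4$ across the circle, so $W(r)\sim32\pi r$ and $R_n\asymp n^{-5/7}$. On the other hand, a function with compact support in $\Omega$ has $G=g$ and is matched.

We next record the geometry of the $q$-snowflake for large $q$. The polygon $\Gamma_k$ of generation $k$ has sides of length $\ell^k$. It turns through $-\theta$ or $2\theta$ at each vertex, and the directions of the two sides at a vertex do not change in later generations. The part of $\Gamma$ that replaces a side will be called an *arc*. It lies in the isosceles triangle erected on that side with base angles $\theta/2$, and it passes through the apex.

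The sides meeting a disc of radius $10\ell^k$ centered on $\Gamma_k$ lie in a run of at most 25 consecutive sides. This is clear for $k=0$. If it holds for $k$, the relevant sides of $\Gamma_{k+1}$ are among at most 100 consecutive ones. These form a graph of slope $O(\theta)$, and the assertion follows for $k+1$.

Hence, within distance $5\ell^k$ of a side, $\Gamma$ consists of parts of consecutive arcs and stays within $O(\theta\ell^k)$ of the line of that side, with $\Omega$ on its left. The region is therefore $C\theta$-flat, with $C$ absolute and $r_0=2$, and in particular it is plump. It is also $\beta$-wiggly for some $\beta>0$, because every disc of radius $r\le2$ centered on $\Gamma$ contains an arc of size comparable to $r$.

For an arc $I$ of generation $k\ge1$, let $x_I$ be its apex, $\nu_I$ the outer normal of its side, and

$$D_I=D(x_I,\tfrac54\ell^k).$$

The arc lies in the concentric disc of half the radius, and $D_I$ meets only $I$ and its two neighbors. So the configuration in $D_I$ is determined, up to similarity, by the turning angles at the ends of $I$. There are three *types*, namely $(-\theta,-\theta)$, $(-\theta,2\theta)$ and $(2\theta,-\theta)$. All three occur among the descendants of any arc, in each generation from the second on.

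## 4. Proofs of Theorems

We use the notation

$$a(v,w)=\int\nabla^mv\cdot\nabla^mw,\qquad\langle v,w\rangle_n=\frac1n\sum v(t_i)w(t_i),\qquad W_v(r)=\int_{\Omega_r}|\nabla^mv|^2.$$

The discrete norm is $\|\cdot\|_n$, and $\|\cdot\|_\Omega$ is the norm of $L_2(\Omega)$. We put $L=(-\Delta)^m$, $h=\lambda^{1/(2m)}$ and $u=G-g$. By the minimality of $G$,

$$a(G,\varphi)=0\quad\text{if }|\varphi|_m<\infty\text{ and }\varphi=0\text{ on }\Omega. \tag{11}$$

For $D=D(x,r)$ with $x\in\overline\Omega$ and $r\le10$,

$$r^d\sup_Dv^2+\sum_{j<m}r^{2j}\int_D|\nabla^jv|^2\le C\left(\int_{D\cap\Omega}v^2+r^{2m}\int_D|\nabla^mv|^2\right). \tag{12}$$

If $r$ exceeds a large multiple of $n^{-1/d}$, the first integral on the right may be replaced by $n^{-1}\sum_{t_i\in D}v(t_i)^2$. Indeed, the Sobolev and Poincaré inequalities reduce both statements to polynomials of degree less than $m$, because $D$ contains at most $Cnr^d$ design points. By plumpness, such a polynomial is comparable in modulus to its maximum over $D$ on some ball of radius $cr$ in $\Omega\cap D$, and that ball contains at least $c'nr^d$ design points.

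Let $\chi_r$ be a smooth cutoff equal to 1 on $\Omega_r$ and supported in $\Omega_{2r}$, with $0\le\chi_r\le1$ and $|\nabla^j\chi_r|\le Cr^{-j}$. Summing (12) over covers of bounded overlap gives, for $r\le1$,

$$|\chi_rv|_m^2+r^{-2m}\int(\chi_rv)^2\le C\left(r^{-2m}\|v\|_\Omega^2+W_v(4r)\right), \tag{13}$$

and also

$$\|v\|_n^2+n^{-2m/d}|v|_m^2\asymp\|v\|_\Omega^2+n^{-2m/d}|v|_m^2. \tag{14}$$

*Proof of Theorem 1.* Let $\|v\|_\lambda^2=\|v\|_n^2+\lambda|v|_m^2$, and let $k_x$ represent evaluation at $x\in\Omega$ in this inner product. By (12), $\|k_x\|_\lambda\le Ch^{-d/2}$. Since $f(x)=n^{-1}\sum Y_ik_x(t_i)$,

$$\operatorname{Var}f(x)=\frac{\sigma^2}{n}\|k_x\|_n^2\le\frac{C\sigma^2}{nh^d}.$$

Now let $\varphi$ be a rescaled smooth bump with $\varphi(x)=1$ and support in a ball $D(x,Th)\subset\Omega$. By (14),

$$1=\langle k_x,\varphi\rangle_n+\lambda\int k_xL\varphi\le C(Th)^{d/2}\|k_x\|_n+CT^{d/2-2m}.$$

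For a large fixed $T$ and small $h$, this gives $\|k_x\|_n^2\ge ch^{-d}$ on a fixed ball in $\Omega$. The estimate of $V$ follows.

For the bias put $b=Ef$, $e=b-G$ and $w=b-g=e+u$. Then $B=\|e\|_\Omega$, $|b|_m\le|G|_m$, and

$$\langle e,\varphi\rangle_n+\lambda a(b,\varphi)=0\quad\text{whenever }|\varphi|_m<\infty. \tag{15}$$

Taking $\varphi=e$ and using (11), (13) and (14), we find

$$\|e\|_\lambda^2=-\lambda a(u,\chi_{h/2}e)-\lambda\int\chi_{h/2}\,e\,Lg\le C\left(\lambda^{1/2}W(h)^{1/2}+\lambda\right)\|e\|_\lambda.$$

Hence $B^2\le C(\lambda W(h)+\lambda^2)$.

For the converse we need the following inequality. If $D$ is as in (12), $2D$ is its concentric double and $\epsilon>0$, then

$$\int_D|\nabla^mv|^2\le\epsilon\int_{2D}|\nabla^mv|^2+C_\epsilon\left(r^{-2m}\int_{D\cap\Omega}v^2+\sup_{\varphi\in C_c^\infty(2D)}\frac{a(v,\varphi)^2}{|\varphi|_m^2}\right). \tag{16}$$

If this failed, rescaling to $r=1$ would give a sequence $v_k$, bounded in $H^m(2D)$, for which the left side is 1 and the expression in parentheses tends to zero. A weak limit is polyharmonic and, by plumpness, vanishes on a ball. It is therefore zero, and $v_k\to0$ in $H^{m-1}(2D)$. For a cutoff $\eta\ge0$ equal to 1 on $D$, we have $a(v_k,\eta v_k)\to0$. Hence $\int\eta|\nabla^mv_k|^2\to0$, a contradiction.

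By (15), $a(w,\varphi)=-\lambda^{-1}\langle e,\varphi\rangle_n-\int\varphi Lg$. When $r\ge h$, the discrete and the $L_2$ norm of $\varphi\in C_c^\infty(2D)$ are both at most $Cr^m|\varphi|_m$. We sum (16) over balls of radius $2r$ covering $\Omega_r$ with bounded overlap, and obtain for $h\le r\le1$

$$W_w(r)\le\tfrac12\,4^{-2m}W_w(4r)+C(r/h)^{2m}\lambda^{-1}\left(B^2+\|e\|_n^2+\lambda^2\right).$$

Iterate from $r=4h$ until the radius exceeds 1. Since $W_w(4)\le C$, the result is

$$\lambda W_w(4h)\le C\left(B^2+\|e\|_n^2+\lambda^2\right).$$

By (11) and (15), $e$ is $a$-orthogonal to the functions vanishing on $\Omega$. Hence $|e|_m\le|\chi_hw|_m$. Using (13) and $u=w-e$, we conclude that

$$\lambda|e|_m^2+\lambda W(h)\le C\left(B^2+\|e\|_n^2+\lambda^2\right)\le C\left(B^2+n^{-2m/d}|e|_m^2+\lambda^2\right).$$

The term in $|e|_m^2$ on the right is absorbed if $C_0$ is large. This proves (5).

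Finally, let $g$ be a polynomial of degree exactly $m$. Terms of lower degree do not affect $u$, so we may take $g$ homogeneous. Its minimal extension from $s\Omega$ is then $s^mG(\cdot/s)$, with squared seminorm $s^d|G|_m^2$. The function $G-\chi_ru$ equals $g$ on $\Omega_r$, which contains $(1+cr)\Omega$. By (11) and (13),

$$(1+cr)^d|G|_m^2\le|G-\chi_ru|_m^2=|G|_m^2+|\chi_ru|_m^2\le|G|_m^2+CW(4r).$$

Since $|G|_m>0$, the theorem follows.

*Proof of Corollary.* In the range of Theorem 1 we balance $h^{2m+\gamma}$ against $n^{-1}h^{-d}$. The term $\lambda^2$ is negligible if $\lambda_0$ is small. This gives the upper bound, and it gives the lower bound for $\lambda$ in that range.

The spline is the interpolant of least seminorm to its fitted values. These are $(\mathrm{Id}+n\lambda\Phi)^{-1}Y$, where $\Phi$ is a symmetric nonnegative definite matrix independent of $\lambda$. It follows that $\operatorname{Var}f(x)$ decreases with $\lambda$, while $\|e\|_n$ increases. Thus $V\ge c$ below the range. Above the range, (14) and $|e|_m\le2|G|_m$ give

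$$B^2(\lambda)\ge cB^2(\lambda_0)-Cn^{-2m/d}\ge c'.$$

This completes the proof.

We now prepare for Theorems 2 and 3. Let $\Omega$ be $\delta$-flat, with $\delta\le1/100$. In the next three lemmas all balls are centered on $\Gamma$ and have radius at most $r_0$, and constants depend only on $m$ and $d$ unless stated otherwise. The definition of flatness gives

$$|\nu(y,s)-\nu(x,r)|\le C\delta r/s\quad\text{if }D(y,s)\subset D(x,r). \tag{17}$$

A *test function* on $D=D(x,r)$ is an $H^m$ function with compact support in $D$ that vanishes on $\Omega$. A *solution* on $D$ is a function $v\in H^m(D)$ that vanishes on $\Omega$ and satisfies $|a(v,\varphi)|\le M\int|\varphi|$ for all test functions. We take $M=M(v)$ as small as possible. By (11), $u$ is a solution on every ball, with $M\le\sup_D|Lg|$.

With $\nu=\nu(x,r)$, put

$$P_D(y)=\frac{((y-x)\cdot\nu)_+^m}{m!},\qquad A_D=\nabla^mP_D,\qquad\|F\|_D^2=r^{-d}\int_D|F|^2.$$

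Let $J=J(v;D)$ be the number minimizing $\|\nabla^mv-JA_D\|_D$. It measures the jump of the $m$th normal derivative at scale $r$. Define

$$X(v;D)=\|\nabla^mv-JA_D\|_D+Kr^mM,\qquad N(v;D)=|J|+X,$$

where $K$ is chosen in Lemma 1. The functional $J$ is linear, and $X$ is a seminorm. Both are unchanged when $D$ is rescaled to the unit ball and $v$ is divided by $r^m$.

**LEMMA 1.** *There are positive constants $\rho\le1/100$, $K$, $C_1\ge1$ and $\delta_1$ such that the following holds for $\delta\le\delta_1$. Let $v$ be a solution on $D=D(x,r)$, and let $D'=D(y,s)$ with $|y-x|\le r/2$ and $\rho^2r\le s\le\rho r$. Then*

$$X(D')\le\tfrac14\rho^{1/2}X(D)+C_1\delta^{1/2}|J(D)|, \tag{18}$$

$$|J(D')-J(D)|\le C_1X(D)+C_1\delta^{1/2}|J(D)|. \tag{19}$$

*Proof.* Take $x=0$, $r=1$ and $\nu=e_d$. The function $\tilde P(y)=(y_d-\delta)_+^m/m!$ vanishes on $\Omega\cap D$. If $\varphi\in H_0^m(D)$ vanishes on $\Omega$, then $\int\partial_d^m\varphi=0$ gives

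$$|a(\tilde P,\varphi)|=\left|\int_{|y_d|<\delta}\partial_d^m\varphi\right|\le C\delta^{1/2}|\varphi|_m. \tag{20}$$

So $z=v-J(D)\tilde P$ vanishes on $\Omega$, and for test functions

$$|a(z,\varphi)|\le\epsilon|\varphi|_m,\qquad\epsilon=C(\delta^{1/2}|J(D)|+M).$$

We claim that for suitable $\rho,\delta_1,\epsilon_1$, any $z$ that vanishes on $\Omega$ and satisfies such an inequality with $\epsilon\le\epsilon_1\|\nabla^mz\|_D$ has

$$\min_t\|\nabla^mz-tA_{D'}\|_{D'}\le\tfrac18\rho^{1/2}\|\nabla^mz\|_D. \tag{21}$$

Fix $\rho$, and suppose that (21) fails for a sequence of regions and functions $z_k$ with $\|\nabla^mz_k\|_D=1$ and $\delta_k,\epsilon_k\to0$. By Poincaré's inequality a subsequence converges weakly in $H^m(D)$, and strongly in $H^{m-1}(D)$. The limit $z$ vanishes on the lower half of $D$ and is polyharmonic on the upper half. For a cutoff $\eta$,

$$a(z_k,\eta z_k)\to0=a(z,\eta z).$$

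The terms containing derivatives of $\eta$ converge. Hence $\int\eta|\nabla^mz_k|^2\to\int\eta|\nabla^mz|^2$, and the convergence is locally strong in $H^m$.

By regularity at a plane boundary (see [14, Theorem 1.2]), $\nabla^mz$ is Lipschitz on the closed upper half of $D(0,3/4)$, with a constant depending only on $m,d$. On the plane $y_d=0$ its only nonzero entry is $\partial_d^mz$. We may assume that the balls $D'$ converge, and by (17) their normals tend to $e_d$. The left side of (21) therefore has upper limit at most $C\rho$, with $C$ independent of $\rho$. This is a contradiction for small $\rho$, and the claim is proved.

We fix $\rho$. If $\epsilon>\epsilon_1\|\nabla^mz\|_D$, the left side of (21) is trivially at most $C\epsilon$. By (17), the arrays $\nabla^m\tilde P$, $A_D$ and $A_{D'}$ differ by $O(\delta^{1/2})$ in $\|\cdot\|_{D'}$. In either case, then,

$$X(D')\le\tfrac18\rho^{1/2}\|\nabla^mv-J(D)A_D\|_D+C\delta^{1/2}|J(D)|+(C+K\rho)M.$$

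Choosing $K$ so that $C+K\rho\le K\rho^{1/2}/4$ proves (18). Inequality (19) follows from

$$\|\nabla^mv-J(D)A_{D'}\|_{D'}\le CX(D)+C\delta^{1/2}|J(D)|.$$

This proves the lemma.

Put $\alpha=1/(8C_1)$. We say that $v$ is *regular* on $D$ if $J\ne0$ and $X\le\alpha|J|$ there. From now on $\delta\le\delta_0\le\delta_1$, where $C_1\delta_0^{1/2}\le\alpha\rho^{1/2}/4$. We shall decrease $\delta_0$ finitely many times.

**LEMMA 2.** *Let $v,w$ be solutions on $D=D(x,r)$, and let $D'=D(y,s)$ with $|y-x|\le r/2$ and $s\le\rho r$.*

(a) *If $J(v;D)\ne0$ and $X(v;D)\le2\alpha|J(v;D)|$, then $v$ is regular on $D'$, and $J$ has the same sign on both balls. Moreover $X(v;D')\le3C_1\delta^{1/2}|J(v;D')|$ when $s/r$ is below a threshold depending on $\delta$.*

(b) *If $v$ is regular on $D$, then*

$$N(w;D')\le C\,N(w;D)\,J(v;D')/J(v;D).$$

(c) *On every ball there is a regular solution with $M=0$.*

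(d) *If $g$ is not matched, then $u$ is regular on some ball.*

*Proof.* (a) In one step of Lemma 1, $J$ changes by at most half its modulus. The ratio $\xi=X/|J|$ is replaced by at most $\xi/20+2C_1\delta^{1/2}$, which is at most $\alpha$. We reach $D'$ by such steps, all but the first being concentric.

(b) Normalize so that $J(v;D)=1$ and $N(w;D)=\alpha/2$. Part (a) applies to $v+w$ and $v-w$, so both are regular on $D'$ with positive $J$. On $D'$ it follows that $|J(w)|<J(v)$ and

$$2X(w)\le X(v+w)+X(v-w)\le2\alpha J(v).$$

(c) On the unit ball, minimize $\int_D|\nabla^m(\tilde P+z)|^2$ over the $z\in H_0^m(D)$ that vanish on $\Omega$. The minimizer satisfies $|z|_m^2=-a(\tilde P,z)$, so $|z|_m\le C\delta^{1/2}$ by (20). Thus $\tilde P+z$ has $M=0$, $X=O(\delta^{1/2})$ and $J=1+O(\delta^{1/2})$.

(d) If $u$ is regular on no ball, then $|J|\le X/\alpha$ on every ball. By (18), $X(D(x,\rho r))\le\rho^{1/2}X(D(x,r))$. Hence $N(u;D(x,r))=O(r^{1/2})$ uniformly in $x$, with a constant depending on $g$ and $\Omega$. Outside $\overline\Omega$ we have $Lu=-Lg$, which is locally bounded. Interior estimates now show that $g$ is matched. This proves the lemma.

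Let $v$ be a regular solution with $M=0$ on a ball $D(x_0,R)$. We call a ball *small* if its center lies in $\Gamma\cap D(x_0,R/3)$ and its radius is below a threshold depending on $R$ and $\delta$. By Lemma 2(a), and (19) applied in $D(y,s/\rho)$, the threshold can be chosen so that on small balls $X\le C\delta^{1/2}|J|$ and

$$\frac{J(v;D(y',s'))}{J(v;D(y,s))}=1+O(\delta^{1/2})\quad\text{if }|y-y'|\le10s,\quad s/10\le s'\le s. \tag{22}$$

For $\eta\in C_c^\infty(D(x_0,R))$ we define the *force* $\mu(\eta)\in\mathbb R^d$ by requiring, for all vectors $\xi$,

$$\xi\cdot\mu(\eta)=\int(\partial_\xi\eta)|\nabla^mv|^2-2\int\nabla^mv\cdot\left[\nabla^m(\eta\,\partial_\xi v)-\eta\nabla^m\partial_\xi v\right]. \tag{23}$$

The bracket is understood through Leibniz's rule, and it contains derivatives of $v$ of order at most $m$. So (23) is a bounded quadratic form on $H^m$. If $v$ is smooth near the support of $\eta$, it equals $-2\int\eta\,\partial_\xi v\,Lv$. Since $Lv=0$ off $\Gamma$, the force $\mu(\eta)$ depends only on the values of $\eta$ near $\Gamma$.

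The point of the next lemma is that the direction of the force is known more accurately than its size.

**LEMMA 3.** *Let $D=D(x,r)$ be small, let $J=J(v;D)$, and let $\Pi$ be the hyperplane through $x$ normal to $\nu=\nu(x,r)$. If $\eta\in C_c^\infty(D)$ and $|\nabla^j\eta|\le Tr^{-j}$ for $0\le j\le m+1$, then*

$$\nu\cdot\mu(\eta)=J^2\left(\int_\Pi\eta+O(T\delta^{1/2}r^{d-1})\right),\qquad\xi\cdot\mu(\eta)=O(T\delta J^2r^{d-1})$$

*for every unit vector $\xi$ orthogonal to $\nu$.*

*Proof.* Normalize so that $x=0$, $r=J=T=1$ and $\nu=e_d$. Write $v=P_D+z$. Then $z$ vanishes for $y_d<-\delta$, and its norm in $H^m(D)$ is $O(\delta^{1/2})$.

With $P_D$ in place of $v$ and $\xi=e_d$, the two terms of (23) are $-\int_\Pi\eta$ and $2\int_\Pi\eta$. The first assertion follows from the boundedness of the form.

For tangential $\xi$ the form vanishes at $P_D$, since $\partial_\xi P_D=0$ and $\int_{y_d>0}\partial_\xi\eta=0$. Its value at $z$ is $O(\delta)$. For smooth $z$, integration by parts in the direction $\xi$ shows that the part linear in $z$ is

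$$-2\int_{y_d>0}\partial_d^m(\eta\,\partial_\xi z)=2\int_{y_d>0}\partial_d^m(z\,\partial_\xi\eta)=-2\int_{y_d<0}\partial_d^m(z\,\partial_\xi\eta).$$

By continuity, the last expression is the linear part for all $z\in H^m(D)$. In our case its integrand is supported in a strip of width $\delta$, so it is $O(\delta)$ by the Schwarz inequality. This proves the lemma.

*Proof of Theorem 2.* We first show that the normal turns. There is $t_0=t_0(d,\beta)\in(0,1)$ such that every ball $D(x,r)$, with $x\in\Gamma$ and $r\le r_0$, contains a ball $D(y,s)$ with

$$y\in\Gamma,\qquad s\ge t_0r,\qquad|\nu(y,s)-\nu(x,r)|\ge\tfrac12. \tag{24}$$

Suppose not. After rescaling, there are $\delta_0$-flat, $\beta$-wiggly boundaries $\Gamma^{(j)}$ through 0 whose normals are within $\frac12$ of $\nu(0,1)=e_d$ on all balls in $D(0,1)$ of radius at least $1/j$. Let $y,y'\in\Gamma^{(j)}\cap D(0,1/8)$ be at least $1/j$ apart. Flatness in $D(y,2|y-y'|)$ gives

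$$|(y-y')\cdot e_d|\le(\tfrac12+2\delta_0)|y-y'|.$$

Also, every vertical line within $1/16$ of the origin meets $\Gamma^{(j)}\cap D(0,1/8)$. A Hausdorff limit of a subsequence is therefore a Lipschitz graph near 0. At a point of differentiability the graph is as flat as we please in a small enough ball. This contradicts $\beta$-wiggliness for large $j$, and (24) follows.

By Lemma 2(d), $u$ is regular on some ball $D(x_0,R)$. Let $v$ be the solution given there by Lemma 2(c), with force $\mu$, and write $J(y,s)=J(v;D(y,s))$. Put $t=t_0/32$ and $r_k=t^{k-1}r_1$. We take $r_1$ so small that all the balls centered on $\Gamma$ that occur below are small. Until the last step, constants depend only on $m,d,\beta$.

Let $\omega_k$ be the uniform probability density on $D(0,r_k)$, and let

$$\psi_k=\omega_k*\omega_{k+1}*\cdots.$$

The $\psi_k$ are dilates of one probability density, which is smooth because its Fourier transform decays faster than any power. The support of $\psi_k$ lies in $D(0,2r_k)$. The vector fields $F_k(x)=\mu(\psi_k(\cdot-x))$ satisfy $F_k=\omega_k*F_{k+1}$, so that $\omega_k*|F_{k+1}|\ge|F_k|$. We claim that

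$$(\omega_k*|F_{k+1}|)(x)-|F_k(x)|\ge c\,J(y,r_k)^2/r_k\quad\text{if }y\in\Gamma,\ |x-y|<r_k/2. \tag{25}$$

Choose a unit vector $\xi$ with $\xi\cdot F_k(x)=|F_k(x)|$. The left side of (25) is the mean over $D(x,r_k)$ of the nonnegative function $|F_{k+1}|-\xi\cdot F_{k+1}$. By (24) there is a ball $D(y',s)\subset D(y,r_k/2)$, possibly that ball itself, with

$$s\ge t_0r_k/2,\qquad|\nu(y',s)-\xi|\ge\tfrac14.$$

Let $0\le\eta\le1$ be a standard cutoff equal to 1 on $D(y',s/4)$ and supported in $D(y',s/2)$. Put

$$F=\int\eta F_{k+1}=\mu(\eta*\psi_{k+1}).$$

Since $2r_{k+1}\le s/8$, the function $\eta*\psi_{k+1}$ is supported in $D(y',s)$ and equals 1 on $D(y',s/8)$. It has the same derivative bounds as $\eta$. By Lemma 3, if $\delta_0(m,d)$ is small, then $|F|\ge cJ(y',s)^2s^{d-1}$ and $F/|F|$ is within $\frac18$ of $\nu(y',s)$. Hence

$$\int_{D(x,r_k)}\left(|F_{k+1}|-\xi\cdot F_{k+1}\right)\ge|F|-\xi\cdot F\ge|F|/128.$$

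Repeated use of (22) shows that $J(y',s)$ and $J(y,r_k)$ are comparable. This proves (25).

Put $s_1=r_1$ and $s_{k+1}=s_k+5r_k$, so that $s_k\le7r_1$. Let $\mathcal Y_k$ be a maximal $r_k$-separated subset of $\Gamma\cap D(x_0,s_k+3r_k)$, and set

$$Q_k=\int_{D(x_0,s_k)}|F_k|,\qquad S_k=r_k^{d-1}\sum_{y\in\mathcal Y_k}J(y,r_k)^2>0.$$

If $x\in D(x_0,s_k)$ and $F_k(x)\ne0$, then $x$ is within $3r_k$ of some $y\in\mathcal Y_k$. Lemma 3 on $D(y,6r_k)$ gives $|F_k(x)|\le CJ(y,r_k)^2/r_k$. Thus $Q_k\le CS_k$.

The balls $D(y,r_k/2)$, $y\in\mathcal Y_k$, are disjoint. By (25), therefore,

$$Q_{k+1}\ge\int_{D(x_0,s_k+4r_k)}\omega_k*|F_{k+1}|\ge Q_k+cS_k\ge(1+c')Q_k.$$

In particular $Q_2>0$. Choose $\kappa\in(0,1)$ with $t^{-\kappa}\le1+c'$. Allowing constants now to depend on $g$ and $\Omega$, we have $S_k\ge cr_k^{-\kappa}$.

Since $u$ is regular on $D(x_0,R)$, Lemma 2(b) gives $|J(v;D)|\le C|J(u;D)|$ on small balls. Consequently

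$$W(r_k)\ge c\sum_{y\in\mathcal Y_k}\int_{D(y,r_k)}|\nabla^mu|^2\ge cr_kS_k\ge cr_k^{1-\kappa}.$$

The monotonicity of $W$ and the corollary complete the proof.

*Proof of Theorem 3.* Here $\delta=C\theta$, and we use the normal $\nu_I$ on $D_I$. We first show that $W$ has an exact order.

For an arc $I$ of generation at least 1 and a solution $w$ on $D_I$, put

$$S_j(w,I)=\sum_{I'}N(w;D_{I'})^2,$$

where $I'$ runs over the $4^j$ descendants of $I$ that are $j$ generations later. Let $Z_j$ be the supremum of $S_j(w,I)/N(w;D_I)^2$ over all such $I$ and all $w\ne0$. It is finite and positive, and $Z_{i+j}\le Z_iZ_j$.

Fix $j_0\ge2$ with $\ell^{j_0}\le\rho$. We claim that

$$S_j(v,I)\ge cZ_jN(v;D_I)^2\quad\text{if $v$ is regular on $D_I$ and }j\ge2j_0. \tag{26}$$

Choose an arc and a solution $w$ that attain at least half the supremum $Z_{j-j_0}$. A similarity carries them to a descendant $I'$ of $I$, of the same type and $j_0$ generations after $I$. By Lemma 2(a) and its proof, $v$ is regular on $D_{I'}$ and $|J(v;D_{I'})|\ge cN(v;D_I)$. Lemma 2(b), applied on $D_{I'}$, gives

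$$S_j(v,I)\ge S_{j-j_0}(v,I')\ge cZ_{j-j_0}J(v;D_{I'})^2.$$

Since $Z_j\le Z_{j_0}Z_{j-j_0}$, this proves (26).

Regular solutions exist by Lemma 2(c), and they remain regular on descendants $j_0$ or more generations later. Two applications of (26) therefore give $Z_{i+j}\ge c^2Z_iZ_j$ for $i,j\ge2j_0$. By submultiplicativity, $\Lambda=\lim Z_j^{1/j}$ exists and $Z_j\ge\Lambda^j$. By the reverse inequality, $c^2Z_j\le\Lambda^j$ for $j\ge2j_0$. Thus $Z_j\asymp\Lambda^j$. Define $\kappa$ by

$$\ell\Lambda=\ell^{-\kappa}. \tag{27}$$

If $g$ is not matched, $u$ is regular on some $D_I$, by Lemma 2(d) and (a). The definition of $Z_j$ and (26) show that the sums of $N(u;D_I)^2$ and of $J(u;D_I)^2$ over generation $k$ are both of order $\Lambda^k$. The discs of this generation have bounded overlap, cover $\Omega_{\ell^k/2}\setminus\Omega$, and lie in $\Omega_{2\ell^k}$. Hence

$$W(\ell^k)\asymp\ell^{2k}\Lambda^k=\ell^{k(1-\kappa)}.$$

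It remains to prove (10). This will also show that $0<\kappa<1$ for large $q$, so that the corollary applies. The constants in the $O$ terms below depend only on $m$.

Take a regular solution $v$ with $M=0$ on a ball $D(x_0,R)$. Fix an arc $I_0$ near $x_0$, so short that the discs of $I_0$, of its neighbors and of all their descendants are small. Write $J_I=J(v;D_I)$. We shall attach a force $F_I$ to each arc $I\subset I_0$ in an exactly additive way.

Let $H$ be smooth, with $H(s)=0$ for $s\le-\frac18$ and $H(s)+H(-s)=1$. For a vertex $p$ of $\Gamma_j$, let $\tau_p$ be the direction of the side leaving $p$, which does not depend on $j$. Put

$$H_{p,j}(y)=H((y-p)\cdot\tau_p/\ell^j).$$

Let $\zeta_{p,j}$ be $H_{p,j+1}-H_{p,j}$ multiplied by a standard cutoff equal to 1 on $D(p,\ell^j/4)$ and supported in $D(p,\ell^j/2)$. For an arc $I$ of generation $k$ running from $p$ to $p'$, let $\eta_I$ be $H_{p,k}-H_{p',k}$ multiplied by a standard cutoff equal to 1 on $D(x_I,\ell^k)$ and supported in $D_I$. Define

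$$F_I=\mu(\eta_I)+\sum_{j\ge k}\mu(\zeta_{p,j})-\sum_{j\ge k}\mu(\zeta_{p',j}). \tag{28}$$

We apply Lemma 3 to $\eta_I$ on $D_I$. Its integral over $\Pi$ is $\ell^k(1+O(\theta))$. We apply the lemma to $\zeta_{p,j}$ on the disc of the arc of generation $j$ that leaves $p$. Its integral over $\Pi$ is zero, because it is odd along that line. The same holds at $p'$. By (22), the factors $J^2\ell^j$ in these estimates start at $O(J_I^2\ell^k)$ and decrease with ratio at most $\frac12$. All the normals involved are within $2\theta$ of $\nu_I$. So the series converge, and

$$|F_I|=J_I^2\ell^k(1+O(\theta^{1/2})),\qquad\arg F_I=\arg\nu_I+O(\theta). \tag{29}$$

Let $I'$ run over the four children of $I$. Near $\Gamma$ we have

$$\sum_{I'}\eta_{I'}=\eta_I+\zeta_{p,k}-\zeta_{p',k}.$$

Indeed, all these functions are supported in $D_I$. On the part of $D_I$ within $C\theta\ell^k$ of the line of the side of $I$, each difference of $H$'s vanishes wherever its cutoff is not 1. There the cutoffs may be dropped, and the sum telescopes. It follows from (28) that

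$$F_I=\sum_{I'}F_{I'}. \tag{30}$$

Now let $j$ be the integer part of $\theta^{-1/3}$, and let $I',I''$ run over the descendants of $I$ that are $j$ generations later. By (22) and (29), the weights $p_{I'}=|F_{I'}|/\sum|F_{I''}|$ satisfy

$$p_{I'}=4^{-j}(1+O(j\theta^{1/2}))=4^{-j}(1+O(\theta^{1/6})).$$

Also

$$\arg F_{I'}=\arg\nu_I+\theta\,(s(I')+O(1)),$$

where, under uniform weights, $s(I')$ is a sum of $j$ independent draws from the list $0,-1,1,0$. It has variance $j/2$. The mean square of $\arg F_{I'}-\arg F_{I''}$ under uniform weights is therefore $j\theta^2(1+O(j^{-1/2}))$. Each of these differences is $O(\theta^{2/3})$. Using (30) and expanding the cosine, we obtain

$$\frac{|F_I|^2}{(\sum|F_{I'}|)^2}=\sum_{I',I''}p_{I'}p_{I''}\cos(\arg F_{I'}-\arg F_{I''})=1-\tfrac12j\theta^2(1+O(\theta^{1/6})).$$

Thus, uniformly for $I\subset I_0$,

$$\sum_{I'}|F_{I'}|=|F_I|\exp\left\{\tfrac14j\theta^2(1+O(\theta^{1/6}))\right\}. \tag{31}$$

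By (26) and (29), the sum of $|F_I|$ over the arcs of generation $k$ in $I_0$ is of order $(\ell\Lambda)^k$ as $k\to\infty$. Iteration of (31) gives

$$\log(\ell\Lambda)=\tfrac14\theta^2(1+O(\theta^{1/6})).$$

On the other hand,

$$(\dim\Gamma-1)\log(1/\ell)=\log(4\ell)=-2\log\cos(\theta/2)=\tfrac14\theta^2(1+O(\theta^2)).$$

Together with (27), these relations prove (10) and the theorem.

*Proof of Theorem 4.* In this proof $C$ depends only on $m$, while $C'$ may depend on $g$ and $\Omega$. All radii are small compared with the diameter of $\Omega$.

Since $\Omega$ is connected, every small circle about a point $x\in\Omega$ contains an open arc of $\Omega$. Poincaré's inequality on these circles gives

$$\int_{D(x,r)}|\nabla^ju|^2\le Cr^2\int_{D(x,r)}|\nabla^{j+1}u|^2,\qquad j<m. \tag{32}$$

By (11), $a(u,\chi_ru)=-\int\chi_ru\,Lg$. Expanding the left side and using (32), we find

$$W(r)\le C[W(2r)-W(r)]+Cr^{-2}\int_{\Omega_{3r}}|\nabla^{m-1}u|^2+C'r^m.$$

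Put $U(R)=\sum_{i\ge0}W(2^{-i}R)$. Summing over $r=2^{-i}R$ gives

$$U(R)\le CW(2R)+C\int_{\Omega_{3R}\setminus\overline\Omega}\frac{|\nabla^{m-1}u|^2}{\operatorname{dist}(\cdot,\Omega)^2}+C'R^m. \tag{33}$$

For $x\in\Omega$, the set $O=D(x,8R)\setminus\overline\Omega$ has connected complement on the sphere, so its components are simply connected. Ancona's inequality [2] states that on such a set

$$\int_O\frac{\varphi^2}{\operatorname{dist}(\cdot,\partial O)^2}\le16\int_O|\nabla\varphi|^2,\qquad\varphi\in H_0^1(O).$$

Take for $\varphi$ a derivative of $u$ of order $m-1$, multiplied by a cutoff equal to 1 on $D(x,4R)$ and supported in $D(x,8R)$. Outside a set of capacity zero, every point is a Lebesgue point of $\varphi$. By plumpness, $\varphi$ then vanishes off $O$ except on a set of capacity zero, which means that $\varphi\in H_0^1(O)$ [1, Theorems 6.2.1 and 9.1.3].

Summing over a cover and using (32), we bound the integral in (33) by $CW(8R)$. Hence $U$ is finite and

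$$U(R)\le CW(8R)+C'R^m\le C[U(8R)-U(R)]+C'R^m.$$

Iteration gives $W(R)\le U(R)=O(R^\gamma)$ for any $\gamma\in(0,1)$ with $8^{-\gamma}>C/(C+1)$. This proves the theorem.

## 5. Final Remarks

The constants $\delta_0$ and $q_0$ come from a compactness argument, and we have no numerical values for them. In particular, we have not proved a strict loss for the classical snowflake, $q=3$. Theorems 1 and 4 apply to it, but our comparison of force with energy needs flatness. The function $(y_d)_+^{m+1}$ on a half space shows the difficulty: it has bending energy but exerts no force.

All the results concern the usual penalty (2), integrated over the whole space. A penalty integrated over $\Omega$ alone leads to a different boundary value problem, which is not treated here.
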